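# A SHORT PROOF OF THE ERROR BOUND FOR THE MULTI-PARAMETER DISCREPANCY PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Pereverzev proved an error bound of order $\delta^{p/(a+p)}$ for multi-parameter Tikhonov regularization with the discrepancy principle. It requires a link condition of order $a$ and solution smoothness of order $p\in[1,a]$ with respect to each unbounded penalizing operator. We give a short proof under the same assumptions. The separate estimates for the individual penalties and the repeated use of the interpolation inequality are replaced by one use of the fact that a convex function on an interval is largest at an endpoint. The proof also removes a factor $2^{a/(a+p)}$ from the bound, and an example shows that the remaining constant cannot be lowered.

## 1. Introduction

Error estimates for Tikhonov regularization in Hilbert scales go back to Natterer [9]. If the problem operator smooths by $a$ steps of the scale and the solution has smoothness $p$, the accuracy to aim for at noise level $\delta$ is $O(\delta^{p/(a+p)})$. For a single penalty and a suitable range of $p$, the discrepancy principle achieves this accuracy; see, for example, [4, 8].

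With several penalties the discrepancy equation no longer determines the parameters. Lu and Pereverzev [5, Theorems 2.1 and 4.1] showed that, under link and smoothness conditions with $1\le p\le a$, all of its positive solutions give the above accuracy. For two penalties they observe that at least one penalty is no larger at the regularized solution than at the exact one, and they estimate the error separately in the two cases. This takes three applications of the interpolation inequality and the solution of two implicit inequalities with fractional exponents.

Related work uses similar tools. Ito, Jin and Takeuchi [3, Theorem 3.4] select one penalty in the same way to bound a Bregman distance. In one-parameter settings, Jin and Tautenhahn [4] interpolate by means of Jensen's inequality, and Egger and Hofmann [1] combine interpolation with Young's inequality. The multi-parameter theory is developed further in [2, 6, 7].

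The purpose of this note is to replace the chain of interpolation estimates by a single step. We rescale the penalizing operator so that the link condition and the smoothness condition both give the desired error bound as their right-hand side. We then estimate the largest norm of the error over an interval of the scale, which by convexity only requires looking at the two endpoints.

The ingredients have precedents. The selection of one penalty and the transfer of operator powers across an inner product are taken from [5]. The sign argument for the residual is familiar from monotone error rules [10], and a one-parameter, exact-data form of our inequality (2.7) is [4, (2.22)]. Equalizing two bounds by rescaling and then applying a maximum principle is the classical device in the proof of Hadamard's three-lines theorem. Our contribution is the short argument that combines them. It yields a smaller constant than [5], for which we claim no priority, as we have not compared it with the estimates in [2, 6, 7].

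Section 2 treats two parameters and shows that the constant is sharp. Section 3 treats any finite number of parameters. Apart from elementary Hilbert space facts, only the spectral theorem is used.

## 2. Error bound under the two-parameter discrepancy principle

Let $X,Y$ be real Hilbert spaces and $A:X\to Y$ a bounded injective linear operator. We wish to recover $x^\dagger\in X$ from data $y^\delta\in Y$ with

$$\|Ax^\dagger-y^\delta\|\le\delta,\qquad \delta>0. \tag{2.1}$$

Let $B$ be a densely defined self-adjoint operator in $X$ with spectrum in $[\gamma,\infty)$ for some $\gamma>0$. Its powers $B^r$ are defined by the spectral theorem and are bounded for $r\le0$. For $\alpha,\beta>0$, denote by $x^\delta$ the minimizer over $D(B)$ of

$$\Phi(x)=\|Ax-y^\delta\|^2+\alpha\|Bx\|^2+\beta\|x\|^2 .$$

The pair $(\alpha,\beta)$ satisfies the discrepancy principle with constant $c\ge1$ if

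$$\|Ax^\delta-y^\delta\|=c\delta . \tag{2.2}$$

We use the link and smoothness conditions of [5], with positive constants $m,a,E,p$.

**Assumption A1.** $m\|B^{-a}x\|\le\|Ax\|$ for all $x\in X$.

**Assumption A2.** $x^\dagger\in D(B^p)$ and $\|B^px^\dagger\|\le E$.

The following theorem implies [5, Theorem 2.1], whose bound has $2E$ in place of $E$.

**Theorem 2.1.** *Let Assumptions A1 and A2 hold with $1\le p\le a$. Then for all $\alpha,\beta>0$ satisfying (2.2),*

$$\|x^\delta-x^\dagger\|\le\rho:=E^{a/(a+p)}\left(\frac{(c+1)\delta}{m}\right)^{p/(a+p)}. \tag{2.3}$$

*Proof.* Put $e=x^\dagger-x^\delta$ and $d=y^\delta-Ax^\delta$. By (2.1) and (2.2), $\|Ae-d\|\le\delta\le\|d\|=c\delta$. Hence

$$\|Ae\|\le(c+1)\delta,\qquad \langle d,Ae\rangle\ge\|d\|^2-\delta\|d\|\ge0. \tag{2.4}$$

Since $p\ge1$, we have $e\in D(B)$. The derivative of $\Phi(x^\delta+te)$ vanishes at $t=0$, that is,

$$\alpha\langle Bx^\delta,Be\rangle+\beta\langle x^\delta,e\rangle=\langle d,Ae\rangle\ge0 .$$

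We can therefore fix $s\in\{0,1\}$ with

$$\langle B^sx^\delta,B^se\rangle\ge0. \tag{2.5}$$

Let $H=hB$, where $h>0$ is defined by $Eh^{p}=h^{-a}(c+1)\delta/m$. Both sides of this equation equal $\rho$, so A2, A1 and (2.4) give

$$\|H^px^\dagger\|\le\rho,\qquad \|H^{-a}e\|\le\rho. \tag{2.6}$$

Let $\mu$ be the spectral measure of $H$ associated with $e$. The function

$$r\mapsto\|H^re\|^2=\int\lambda^{2r}\,d\mu(\lambda)$$

is finite on $[-a,s]$, and it is convex because each $r\mapsto\lambda^{2r}$ is convex. Thus $M:=\max_{-a\le r\le s}\|H^re\|$ is attained at an endpoint.

At the left endpoint, (2.6) gives $\|H^{-a}e\|^2\le\rho M$. At the right endpoint, (2.5) and (2.6) give

$$\|H^se\|^2\le\langle H^sx^\dagger,H^se\rangle=\langle H^px^\dagger,H^{2s-p}e\rangle\le\rho M, \tag{2.7}$$

because $H^{s-p}$ is bounded and self-adjoint and $-a\le 2s-p\le s$. Hence $M^2\le\rho M$, and $\|e\|\le M\le\rho$. $\square$

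**Remark 2.2.** From (2.5) onwards, the only restriction needed on $p>0$ is $s\le p\le a+2s$. The values $s=0$ and $s=1$ give the familiar one-parameter ranges $0<p\le a$ and $1\le p\le a+2$. The range in Theorem 2.1 is their intersection.

**Remark 2.3.** The right-hand side of (2.3) cannot in general be multiplied by a constant smaller than one. To see this, suppose that $Bu=\lambda u$ with $\|u\|=1$, and take

$$Y=X,\qquad A=mB^{-a},\qquad x^\dagger=E\lambda^{-p}u .$$

Then A1 and A2 hold, and $Ax^\dagger=\eta u$ with $\eta=mE\lambda^{-a-p}$. For $0<\theta<1$ put $\delta=\theta\eta/(c+1)$ and $y^\delta=(\eta-\delta)u$. The minimizer $x^\delta$ is a multiple of $u$, and

$$y^\delta-Ax^\delta=\frac{\alpha\lambda^2+\beta}{m^2\lambda^{-2a}+\alpha\lambda^2+\beta}\,(\eta-\delta)u .$$

As $\alpha,\beta>0$ vary, the fraction takes every value in $(0,1)$. Since $\eta-\delta>c\delta$, some pair satisfies (2.2). For this pair,

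$$A(x^\dagger-x^\delta)=(c+1)\delta u=\theta Ax^\dagger .$$

The error is therefore $\theta E\lambda^{-p}$, whereas $\rho=\theta^{p/(a+p)}E\lambda^{-p}$. Their ratio $\theta^{a/(a+p)}$ tends to $1$ as $\theta\to1$.

## 3. Extension to any finite number of regularization parameters

Let $B_1,\dots,B_l$ be operators with the properties required of $B$ in Section 2. They need not commute. For $\alpha_1,\dots,\alpha_l,\beta>0$, let $x^\delta$ now be the minimizer over $\bigcap_{i}D(B_i)$ of

$$\Phi(x)=\|Ax-y^\delta\|^2+\sum_{i=1}^l\alpha_i\|B_ix\|^2+\beta\|x\|^2 .$$

We obtain [5, Theorem 4.1], again with $E$ in place of $2E$.

**Theorem 3.1.** *Let Assumptions A1 and A2 hold for each of $B_1,\dots,B_l$ with the same constants $m,a,E,p$, and let $1\le p\le a$. Then (2.3) holds for all positive $\alpha_1,\dots,\alpha_l,\beta$ satisfying (2.2).*

*Proof.* Define $e$ and $d$ as before. Then (2.4) holds and $e\in\bigcap_iD(B_i)$. Differentiating $\Phi(x^\delta+te)$ at $t=0$ gives

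$$\sum_{i=1}^l\alpha_i\langle B_ix^\delta,B_ie\rangle+\beta\langle x^\delta,e\rangle=\langle d,Ae\rangle\ge0 .$$

At least one term on the left is nonnegative, so (2.5) holds with $B=B_i$ for some $i$ and some $s\in\{0,1\}$. The rest of the proof of Theorem 2.1 involves only this operator and applies unchanged. $\square$
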